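# N Experiments Suffice to Determine the Causal Relations Among N Variables with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider N discrete variables that regulate one another through arbitrary nonlinear mechanisms, with feedback, and that can be observed only in equilibrium. If the rate at which each variable decays is known, then N experiments, each randomizing one variable, determine the causal graph and every mechanism. No faithfulness, sparsity or genericity assumption is needed. A set of experiments has this property exactly when its incidence matrix has rank N, so N − 1 experiments do not suffice, even if they are chosen adaptively and each randomizes many variables. Suppose further that the decay rates are unknown and that unrecorded common causes deliver random shocks to arbitrary proper subsets of the variables. With at least three variables of at least three values each, the same N experiments still determine the graph and locate the unrecorded causes, for almost all parameter values on every graph.

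## Three Approaches to Feedback and Their Limits

Suppose an investigator wants to know which of N genes directly regulate which others. She can force a gene to a randomly chosen level, wait for the cells to settle, and record the levels of all N genes in each cell. Recording destroys the cell, so she sees a distribution of states and never a trajectory. How many such experiments does she need?

Eberhardt, Glymour and Scheines (2006) took this as their leading example. They proved that N − 1 single-variable experiments are sufficient, and in the worst case necessary, when N > 2, the graph is acyclic, the distribution is faithful to it, and no common cause goes unrecorded. If several variables may be randomized together, about $\log_2 N+1$ experiments are enough (Eberhardt et al., 2005). But regulatory networks contain feedback loops and unrecorded common causes. For the latter, the authors remarked that differences between experiments carry information that independence relations miss, and they left the number of experiments open.

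To allow feedback we must say how the system reaches equilibrium. We use the birth and death model of gene expression, a kind of continuous time Bayesian network (Nodelman et al., 2002). Each variable takes the M values $0,1,\dots,m$. When the system is in state $x$, variable $X_i$

- rises by one at a *production rate* $b_i(x)>0$, provided $x_i<m$;
- falls by one at a *decay rate* $\delta_i x_i$.

The mechanism $b_i$ is an arbitrary function of the whole state, including $x_i$. If all other variables are held fixed, the equilibrium probabilities of the levels $x_i+1$ and $x_i$ stand in the ratio $b_i(x)/(\delta_i(x_i+1))$. So every positive table of responses of $X_i$ to the other variables can occur. Moreover $X_k$ is a direct cause of $X_i$, in the usual experimental sense, exactly when $b_i$ depends on $x_k$. The causal graph can be any directed graph.

There are three established approaches to learning systems with feedback from equilibrium data.

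1. Assume that the mechanisms are linear, or study only their linearization.
2. Use the conditional independence relations that hold in each experiment.
3. Write down the equations that an equilibrium must satisfy, and solve them for the mechanisms.

The first approach succeeds with N single-variable experiments (Kholodenko et al., 2002), even with unrecorded common causes (Hyttinen et al., 2012). It can miss a regulator that acts only in combination with others, or only away from the operating point.

The second allows nonlinear mechanisms but needs very large experiments. For cyclic structural equation models, Mokhtarian et al. (2023) show that in the worst case it takes N experiments, and that it requires randomizing N − 1 variables at once.

The third is the one we follow. Its difficulty is that one equilibrium distribution does not reveal circulating flows of probability (Weinreb et al., 2018), and existing results deal with this by restricting the system. Wittenstein et al. (2022) recover a rate function from probability balance equations when its regulators are known. Schwank and Drton (2026) recover the nonparametric drift of a diffusion with a given acyclic structure. For stationary diffusions under interventions (Lorch et al., 2024), there are guarantees for linear drifts, and for a parametric nonlinear class with small noise (Zweig et al., 2026; Salehkaleybar, 2026).

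We show that the graph and the mechanisms need no such restriction.

**With known decay constants, N single-variable experiments determine every system, and no procedure can guarantee to find the graph with fewer than N experiments of any size** (Propositions 1 and 2).

We also allow unrecorded common causes, in the form of hidden events that raise several variables at the same instant.

- Suppose each hidden event touches at most $r<N$ variables, at a rate that depends arbitrarily on the state. Then $\binom N1+\dots+\binom Nr$ experiments on at most r variables determine all rates of every system. When M is large this number is necessary (Propositions 1 and 3).
- Suppose the hidden events occur at constant rates, and $N,M\ge3$. Then for every graph and almost all parameter values, the N single-variable experiments are again enough. The hidden events may touch any proper subsets of the variables, and the decay constants need not be known (Proposition 4).

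## The Idea

Take three binary variables X, Y, Z, each with decay constant 1. Write $P_X$ for the equilibrium distribution when X is randomized, and similarly $P_Y$ and $P_Z$. In equilibrium, probability leaves each state as fast as it enters.

Begin at the state 000. It can be entered only by decay, whose rate we know. When X is held fixed, it can be left only by producing Y or Z. Therefore

$$\big(b_Y(000)+b_Z(000)\big)\,P_X(000)=P_X(010)+P_X(001).$$

The experiment on X thus measures $b_Y+b_Z$ at 000. The other two experiments measure $b_X+b_Z$ and $b_X+b_Y$ there, and the three sums give the three rates.

Now move up to the state 100. In the experiment on Y, the balance is

$$\big(b_Z(100)+1\big)\,P_Y(100)=b_X(000)\,P_Y(000)+P_Y(101).$$

We have already found $b_X(000)$, so we obtain $b_Z(100)$. If it differs from $b_Z(000)$, then X is a direct cause of Z. Continuing upward gives every rate at every state.

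Arguments about acyclic systems usually proceed along an ordering of the variables, which feedback destroys. The *states*, however, are still ordered, because every transition of unknown rate goes upward. At each state, each experiment reveals the total production rate of the variables it leaves free. The linear system to be solved has the same matrix at every state, and that matrix depends only on the choice of experiments. No coincidence among the parameters can make it singular. This is why faithfulness is not needed.

When the matrix has deficient rank, the ambiguity is real. Suppose we randomize X, then Y, and stop. The vector (1, 1, −1) is invisible to both sums. From it, the proof of Proposition 2 builds two systems. One is the collider X → Z ← Y. In the other, Z has no causes and drives a feedback loop between X and Y. They yield identical distributions in both experiments.

Three consequences follow for systems without unrecorded causes.

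1. Randomizing several variables together does not lower the worst case count.
2. Passive observation can replace any one of the N experiments.
3. Since the mechanisms themselves are recovered, the N experiments predict the outcome of every joint intervention. For ten genes at three levels, ten experiments determine all 393,660 production rates.

Unrecorded common causes are detected by comparing experiments. Suppose X and Y are weakly associated when both are free. To first order, the association is a sum of three parts, due to the action of X on Y, the action of Y on X, and their common causes. Randomizing X isolates the first part and randomizing Y isolates the second. Randomizing a third variable shows the sum, and so the remainder. The equilibrium equations are linear in the rates, which lets us turn this calculation for weak interactions into a theorem about almost all systems, however strong their interactions.

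## Discussion

Some assumption about decay is needed to recover the rates. If decay were also an arbitrary unknown function of the state, there would be $2N(1-1/M)M^N$ unknown rates. Passive observation and the single-variable experiments supply fewer than $(N+1)M^N$ equations, which is too few when $M\ge3$ and $N\ge4$. We give three ways to meet the need. The decay constants can be measured separately, as Zweig et al. (2026) also assume. They can be left unknown at the price of a null set of exceptions (Proposition 4). Or the experiments can be modified so that they measure the constants (Proposition 6).

The model has other limits. Our unrecorded causes act instantaneously, and hidden variables with persistent states are not covered. The model is also dynamic, so the static acyclic theorem is not a special case of ours.

The lower bounds apply to procedures that see entire distributions and must exclude every rival system. Proposition 3 shows that the difficulty is not confined to specially tuned true systems. We do not know how far the count for the graph alone would fall if rival systems were also required to be generic.

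Finally, the recursion uses the probability of every state, so it is not a practical estimator for large N. Proposition 5 shows that for sparse binary systems with sufficiently weak interactions, a number of samples per experiment logarithmic in N is enough. Whether polynomially many samples suffice for all sparse systems is open.

## Appendix: Proofs

### Assumptions

**States.** The variables are indexed by $V=\{1,\dots,N\}$, with $N\ge2$. The state space is $\Omega=\{0,\dots,m\}^N$, where $m\ge1$ and $M=m+1$. We take m finite unless we say otherwise. We write $e_S$ for the indicator vector of $S\subseteq V$. Functions are zero outside $\Omega$.

**Dynamics.** A *system of order r* has decay constants $\delta_i>0$ and, for each nonempty S with $|S|\le r$, a rate function $b_S\ge0$. From state x it jumps to $x-e_i$ at rate $\delta_ix_i$ and to $x+e_S$ at rate $b_S(x)$. We require $b_S(x)=0$ if $x+e_S\notin\Omega$, and $b_i(x)>0$ if $x_i<m$. If $m=\infty$, the functions $b_S$ are bounded. Order 1 means that there are no unrecorded common causes.

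**Interventions.** The variables in any set I can be given random values and held there. The values are uniformly distributed, or have any fixed positive distribution if $m=\infty$. Only the *free* variables, those in $F=V\setminus I$, then move. They decay as before, and the event S, still occurring at rate $b_S(x)$, raises the variables in $S\cap F$.

**Perfect data.** For each assignment to I, the free variables form an irreducible chain with a unique, everywhere positive equilibrium. (If $m=\infty$, positive recurrence follows from Foster's criterion applied to $\sum_{i\in F}x_i$.) Except in Proposition 5, the resulting joint distribution $\pi_F$ on $\Omega$ is known exactly.

### Definitions

The **causal graph** has an edge $k\to i$, for $k\ne i$, iff the total production rate $\sum_{S\ni i}b_S(x)$ depends on $x_k$.

An **experiment** is a choice of F, and its result is $\pi_F$. Passive observation is the experiment $F=V$.

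A **design** is a set of experiments. Its **matrix** A has a row for each experiment and a column for each nonempty S with $|S|\le r$. The entry is 1 if S meets F and 0 otherwise. The number of columns is $n_r=\sum_{k=1}^r\binom Nk$, so $n_1=N$.

A **procedure** chooses experiments, possibly in the light of earlier results, and then outputs a graph. It is **reliable** for a class of systems iff its output is correct for every system in the class.

The **forward operator** of a chain with jump rates $q(x,y)$ is
$$(Q\nu)(x)=\sum_y\nu(y)q(y,x)-\nu(x)\sum_yq(x,y).$$
It is linear in the rates, and we use the same formula for rates of either sign. The forward operator $Q_F$ of an experiment acts separately on each assignment to I. Hence if $\nu>0$ and $Q_F\nu=0$, then $\pi_F$ and $\nu$ have the same conditional distributions given $x_I$.

The **reference chain** on $\{0,\dots,m\}$ jumps between k and k + 1 at rate k + 1 in both directions. Its forward operator D is symmetric. It annihilates the uniform distribution $\mu_0$ and is negative definite on the space Z of vectors with sum zero. We write $D_i$ for D acting on coordinate i, and $\mu$ for the uniform distribution on $\Omega$.

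### Claims

**Proposition 1:** *Let the decay constants be known, and let m be finite or infinite. A design whose matrix has rank $n_r$ determines all rates, and hence the graph, of every system of order r. For $r<N$, one such design consists of the $n_r$ experiments that randomize the nonempty sets of at most r variables. For $r=1$, any N of the N + 1 experiments that randomize at most one variable will do.*

Proof: The equation $(Q_F\pi_F)(x)=0$ reads

$$
\begin{aligned}
\pi_F(x)\sum_{S\cap F\neq\emptyset}b_S(x)
={}&\sum_{S\cap F\ne\emptyset}\pi_F(x-e_{S\cap F})\,b_S(x-e_{S\cap F})\\
&+\sum_{i\in F}\delta_i\big[(x_i+1)\pi_F(x+e_i)-x_i\pi_F(x)\big].
\end{aligned}\tag{1}
$$

We use induction on $|x|=\sum_ix_i$. Suppose all rates are determined at the states y with $|y|<|x|$, which is vacuously true for $x=0$. Then the right side of (1) is determined. Since $\pi_F(x)>0$, so is $\sum_{S\cap F\ne\emptyset}b_S(x)$, for each F in the design. These sums are the entries of A applied to the vector $(b_S(x))_S$. As A has full column rank, that vector is determined. The designs named in the statement have full column rank by Lemma 1. Q.E.D.

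**Lemma 1:** *The designs named in Proposition 1 have rank $n_r$.*

Proof: Let $Ay=0$ and put $\sigma=\sum_Sy_S$. The row of the experiment that randomizes I says
$$\sum_{\emptyset\ne S\subseteq I}y_S=\sigma.$$
If this holds for all nonempty I with $|I|\le r$, induction on $|S|$ gives $y_S=(-1)^{|S|+1}\sigma$. Summing over S,
$$0=\sigma\sum_{k=0}^r(-1)^k\binom Nk=\sigma(-1)^r\binom{N-1}r .$$
Since $r<N$, we get $\sigma=0$ and $y=0$.

It remains to treat $r=1$ with passive observation replacing the experiment on some variable k. Passive observation gives $\sigma=0$. The other rows then give $y_j=0$ for $j\ne k$, and so $y_k=0$ as well. Q.E.D.

Comment: The proof does not use the form of the decay rates. It works for any known rates of downward jumps, provided the equilibria are positive.

**Proposition 2:** *Consider systems of order 1 with any given decay constants, and let m be finite or infinite. There is a system $b^0$ with the following property: for every design of rank less than N, some system with a different graph gives the same results as $b^0$. Hence a design determines the graph of every system iff it has rank N, and every reliable procedure, adaptive or not, needs N experiments in the worst case.*

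Proof: First let m be finite. Choose a nonzero $f\in Z$ with $Df=-\lambda f$. Put $\varphi(x)=\prod_if(x_i)$ and $\pi=\mu+\varepsilon\varphi$, where $\varepsilon>0$ is small. For $t\in\mathbb R^N$ and $x_i<m$ define

$$b_i^t(x)=\delta_i(x_i+1)\left[t_i+(1-t_i)\frac{\pi(x+e_i)}{\pi(x)}\right].$$

For any finite collection of vectors t, these rates are all positive once $\varepsilon$ is small enough.

Let $Q_i^t$ be the forward operator for the production and decay of variable i. If $t_i=0$, these jumps are in detailed balance with $\pi$, so $Q_i^t\pi=0$. If $t_i=1$, then $Q_i^t=\delta_iD_i$, so $Q_i^t\pi=-\varepsilon\lambda\delta_i\varphi$. The operator is affine in $t_i$, and therefore

$$\sum_{i\in F}Q_i^t\pi=-\varepsilon\lambda\varphi\sum_{i\in F}\delta_it_i .$$

So $b^t$ and $b^0$ give the same result in experiment F whenever $\sum_{i\in F}\delta_it_i=0$.

If $t_i=1$, variable i has no parents. If $t_i\ne1$, every $k\ne i$ is a parent. To see this, note that f is not constant. Choose $x_i$ with $f(x_i)\ne f(x_i+1)$, and choose $x_l$ with $f(x_l)\neq0$ for $l\ne i,k$. Then
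$$\frac{\pi(x+e_i)}{\pi(x)}=\frac{1+zf(x_i+1)}{1+zf(x_i)},\qquad z=\varepsilon M^N\prod_{l\ne i}f(x_l).$$
This ratio is an injective function of z, and z varies with $x_k$. In particular, $b^0$ has every possible edge.

For each of the finitely many designs of rank less than N, fix $t\ne0$ with $\sum_{i\in F}\delta_it_i=0$ for all its experiments. Choose one $\varepsilon$ that serves for all the vectors $t/t_k$ with $t_k\ne0$. The system $b^{t/t_k}$ agrees with $b^0$ on the design, and in it k has no parents.

Now let $m=\infty$. Take $b_i^0=\delta_i$. Let $\nu$ be the product of Poisson distributions with mean 1, which is in detailed balance with each variable's jumps. Let $f=(1,-1,0,0,\dots)$ and define $\varphi$ as before. Given a small nonzero t with $At=0$, add $t_i\varphi(x)/\nu(x)$ to $b_i^0(x)$ at the states with $x_i=0$. Only finitely many rates change, and they stay positive. The forward operator of variable i now sends $\nu$ to $-t_i\varphi$, so the results of the design are unchanged. But every i with $t_i\neq0$ has acquired parents.

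Finally, run a procedure on $b^0$. If it stops after fewer than N experiments, its design has rank less than N. On the corresponding rival system it receives the same results, makes the same choices and outputs the same graph. So it is not reliable. Q.E.D.

Comment: Let m be finite, and suppose every variable is free in some experiment of a design of rank less than N. Then t has entries of both signs, say $t_j<0<t_k$. In $b^{t/t_k}$, variable k is uncaused and directly causes j. In $b^{t/t_j}$ the reverse holds. So even the direction of causation is left open.

**Proposition 3:** *Let the decay constants be known.*

*(a) Take any system of order 1 in which no variable has all the others as parents, and any design of K experiments, where $1\le K\le N(1-1/M)^2$. Some system of order 1 with a different graph gives the same results. If $M\ge2N$, this covers $K=N-1$.*

*(b) Let $M\ge rn_r$. Take any system of order r with $b_S(x)>0$ whenever $x+e_S\in\Omega$, and any design of fewer than $n_r$ experiments. Some system of order r with different rates gives the same results.*

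Proof: With the $\pi_F$ fixed, the arrays g for which $b+g$ satisfies (1) form a linear space E. Each experiment imposes at most $M^N-1$ independent conditions on g, because its $M^N$ equations sum to zero. Under either hypothesis, $b+g$ is a valid system for all small $g\in E$, and it has the same results as b.

(a) The space of all arrays has dimension $NmM^{N-1}$, so
$$\dim E>NmM^{N-1}-Nm^2M^{N-2}=NmM^{N-2}.$$
For each i choose a non-parent $k(i)\neq i$. The arrays in which each $g_i$ is independent of $x_{k(i)}$ form a space of dimension $NmM^{N-2}$. Some small $g\in E$ lies outside that space, and $b+g$ has a new edge. For the last sentence of (a), use $N(1-1/M)^2\ge N-2N/M$.

(b) The space of all arrays has dimension
$$M^N\sum_{k=1}^r\binom Nk(1-1/M)^k\ \ge\ M^Nn_r(1-r/M)\ \ge\ M^N(n_r-1).$$
This exceeds the number of conditions, so $E\ne\{0\}$. Q.E.D.

We now drop the assumption that the decay constants are known. A **shock system** has positive production rates $a_i(x)$ for $x_i<m$, decay constants $\delta_i>0$, and a constant $c_S\ge0$ for each S with $|S|\ge2$. At rate $c_S$, an unrecorded cause raises every free member of S that is below level m. This form of confounding is in the spirit of Marshall and Olkin (1967). A shock system is a system of order N. Its total production rates are $a_i(x)+\sum_{S\ni i}c_S$, so its graph is read from the $a_i$.

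Let G be a directed graph and $\mathcal S$ a family of sets of size at least 2. Let $\Theta(G,\mathcal S)$ consist of the shock systems in which $a_i$ is a function of $x_i$ and the parents of i in G, and $c_S>0$ exactly for $S\in\mathcal S$. This parameter set is an open orthant. Two variables are **linked** if they are adjacent in G or lie together in a member of $\mathcal S$. The **components** are the connected components of this relation.

**Proposition 4:** *Let $N\ge3$ and $M\ge3$, and consider shock systems with $c_V=0$. For every G and $\mathcal S$, the following holds for all $\theta\in\Theta(G,\mathcal S)$ outside the zero set of a nonzero polynomial. If another such system, of any structure, agrees with $\theta$ in the N single-variable experiments, then it is obtained from $\theta$ by multiplying the rates in each component by a positive constant. In particular it has the same graph, the same confounded sets, and the same result in every experiment. If passive observation is added, the restriction $c_V=0$ can be dropped.*

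Proof: Use the coordinates $(\delta,g,c)$, where $g_i(x)=a_i(x)-\delta_i(x_i+1)$ for $x_i<m$ and $g_i(x)=0$ for $x_i=m$. Let $\mathcal V$ be the vector space of all real arrays $(\delta,g,c)$, with no restriction on structure, except that $c_V=0$ if passive observation is not included. For $v=(\delta,g,c)\in\mathcal V$, the forward operator of experiment F is

$$Q_F(v)=\sum_{i\in F}\big(\delta_iD_i+P_i[g_i]\big)+\sum_Sc_S\,(T_{S\cap F}-\mathrm{Id}).$$

Here $(P_i[g_i]\nu)(x)=g_i(x-e_i)\nu(x-e_i)-g_i(x)\nu(x)$. The operator $T_R$ transports mass by raising each coordinate in R that is below m.

For a shock system $\theta$, define a linear map on $\mathcal V$ by
$$\Lambda_\theta v=\big(Q_F(v)\,\pi_F(\theta)\big)_F,$$
with F ranging over the design. Every system with the same results as $\theta$ lies in $\ker\Lambda_\theta$. By the Markov chain tree theorem, the entries of $\Lambda_\theta$ are ratios of polynomials in $\theta$, with denominators that are positive at every shock system.

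Let there be q components. In each experiment they evolve independently, so $\pi_F(\theta)$ is a product over components. Keeping the rates of one component and setting all others to zero therefore gives an element of $\ker\Lambda_\theta$. These q elements are linearly independent.

By Lemma 2, the kernel has dimension exactly q at some point of $\Theta(G,\mathcal S)$. Some minor of $\Lambda_\theta$ of size $\dim\mathcal V-q$ is thus a nonzero rational function on $\Theta(G,\mathcal S)$. Wherever its numerator is nonzero, the q elements span the kernel. A rival system is then a linear combination of them, and the coefficients are positive because its decay constants are. Q.E.D.

**Lemma 2:** *Some $\theta\in\Theta(G,\mathcal S)$ has $\dim\ker\Lambda_\theta\le q$.*

Proof: We perturb the system $\theta^0$ given by $\delta_i=1$, $g=0$ and $c=0$. Its variables are independent reference chains, so $\pi_F(\theta^0)=\mu$ for every F.

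We use the usual analysis of variance decomposition $\mathbb R^\Omega=\bigoplus_{R\subseteq V}H_R$. The space $H_R$ is the tensor product of Z in the coordinates in R and $\mathbb R\mu_0$ in the others. The operator $D_i$ preserves $H_R$. It is negative definite there if $i\in R$, and zero otherwise. The map $g_i\mapsto P_i[g_i]\mu$ takes successive differences in coordinate i, so it is a bijection onto $\bigoplus_{R\ni i}H_R$. Write $w_{i,R}$ for the $H_R$ part of $P_i[g_i]\mu$.

Raising one uniformly distributed variable changes its distribution by
$$s=(-1,0,\dots,0,1)/M.$$
Let $s_R\in H_R$ be the tensor product of s on R and $\mu_0$ elsewhere. Then $T_S\mu=\sum_{R\subseteq S}s_R$. So for nonempty R, the $H_R$ part of $Q_F(v)\mu$ is

$$\sum_{i\in R\cap F}w_{i,R}+\mathbf 1[R\subseteq F]\,C_R\,s_R,\qquad\text{where } C_R=\sum_{S\supseteq R}c_S.\tag{2}$$

*Step 1: the kernel at $\theta^0$ consists of the vectors $(\delta,0,0)$.* These vectors clearly lie in the kernel. Conversely, suppose (2) vanishes for all R and F, and let $|R|\ge2$. The experiments on the members j of R give $\sum_{i\in R\setminus\{j\}}w_{i,R}=0$ for each $j\in R$. This forces every $w_{i,R}$ to vanish. An experiment that leaves R free then gives $C_R=0$. Such an experiment exists unless $R=V$ and passive observation is absent, in which case $C_V=0$ by assumption. Downward induction on $|R|$ gives $c=0$. Now (2) with $R=\{i\}$ gives $w_{i,\{i\}}=0$. Hence $g=0$.

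*Step 2: a first order condition.* Let $\theta^\varepsilon=\theta^0+\varepsilon\theta^1$. The direction $\theta^1$ is taken from the linear space $\mathcal L$ in which $\delta=0$, each $g_i$ is a function of $x_i$ and the parents of i, and c is supported on $\mathcal S$. If its entries $c_S$ are positive for $S\in\mathcal S$, then $\theta^\varepsilon\in\Theta(G,\mathcal S)$ for small $\varepsilon>0$.

Let $u_F$ be the derivative of $\pi_F(\theta^\varepsilon)$ at $\varepsilon=0$. Differentiating the equilibrium equation gives

$$\sum_{i\in F}D_iu_F=-Q_F(\theta^1)\mu.\tag{3}$$

Suppose $v_\varepsilon\in\ker\Lambda_{\theta^\varepsilon}$ and $v_\varepsilon\to v$ along a sequence $\varepsilon\to0$. By Step 1, $v=(\delta',0,0)$ for some $\delta'$. The vectors
$$\varepsilon^{-1}(\Lambda_{\theta^\varepsilon}-\Lambda_{\theta^0})v_\varepsilon=-\varepsilon^{-1}\Lambda_{\theta^0}v_\varepsilon$$
lie in the range of $\Lambda_{\theta^0}$. So does their limit, which is

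$$\Big(\sum_{i\in F}\delta_i'D_iu_F\Big)_F.\tag{4}$$

Fix a linked pair $R=\{j,k\}$ and a third variable l. For any vector in the range of $\Lambda_{\theta^0}$, take its $H_R$ part in the experiment on l and subtract its $H_R$ parts in the experiments on j and on k. By (2), the result is a multiple of $s_R$.

Let $u^j,u^k,u^l$ be the $H_R$ parts of $u_F$ in these three experiments, and put
$$Y=D_j(u^l-u^k),\qquad Y'=D_k(u^l-u^j).$$
Applied to (4), the subtraction shows that $\delta_j'Y+\delta_k'Y'\in\mathbb Rs_R$. Applied to (3), it shows that $Y+Y'\in\mathbb Rs_R$. Consequently

$$\delta_j'=\delta_k'\quad\text{unless}\quad Y\in\mathbb Rs_R.\tag{5}$$

*Step 3: choosing the direction.* Let $w_{j,R}$, $w_{k,R}$ and $C_R$ now refer to $\theta^1$. By (2) and (3),
$$D_ju^k=-w_{j,R},\qquad (D_j+D_k)u^l=-(w_{j,R}+w_{k,R}+C_Rs_R).$$
Since $D_j$ and $D_k$ commute,

$$(D_j+D_k)Y=D_kw_{j,R}-D_jw_{k,R}-C_RD_js_R.\tag{6}$$

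The operator $D_j+D_k$ is invertible on $H_R$, so Y is a linear function of $\theta^1$. We show that the directions with $Y\in\mathbb Rs_R$ form a proper subspace of $\mathcal L$.

Suppose the pair is adjacent, and name it so that $j\to k$. Let the only nonzero part of $\theta^1$ be $g_k$, a function of $x_j$ and $x_k$. Then $w_{k,R}$ can be any element of $H_R$, and by (6) so can Y. The dimension of $H_R$ is $m^2>1$.

Suppose instead that $R\subseteq S\in\mathcal S$. Let the only nonzero entry of $\theta^1$ be $c_S=1$. If $Y=ys_R$, then (6) gives
$$(y+1)\,Ds\otimes s+y\,s\otimes Ds=0.$$
Because $m\ge2$, the first and last entries of Ds are $1/M$ and $-m/M$, so Ds and s are linearly independent. The equation would then require both $y+1=0$ and $y=0$.

Finitely many proper subspaces cannot cover an open subset of $\mathcal L$. We can therefore fix $\theta^1$ with $c_S>0$ on $\mathcal S$ and with $Y\notin\mathbb Rs_R$ for every linked pair.

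Suppose that $\ker\Lambda_{\theta^\varepsilon}$ contained q + 1 orthonormal vectors for arbitrarily small $\varepsilon>0$. Along a subsequence they would converge to q + 1 orthonormal vectors of the form $(\delta',0,0)$. By (5), each $\delta'$ would be constant on components. Such vectors form a space of dimension q, a contradiction. Q.E.D.

The next result replaces perfect data by independent samples from the equilibria.

**Proposition 5:** *For every integer $d\ge1$ and every $B\ge1$ there are constants $\eta,C>0$ with the following property. Let $N\ge(2d+1)^2$, and consider binary systems of order 1 with known decay constants. Suppose all $\delta_i$ and all values of the $b_i$ lie in $[1/B,B]$, each variable has at most d parents, and each $b_i$ varies by at most $\eta$. For $\varepsilon,\gamma\in(0,1)$, a sample of size at least $C\varepsilon^{-2}\log(N/\gamma)$ from each of the N single-variable experiments suffices to estimate every rate within $\varepsilon$, with probability at least $1-\gamma$.*

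Proof: We regard $b_i$ as a function of the other variables, giving the production rate when $x_i=0$. Let $\mathcal C$ be the compact class of systems described. Write $E_j$ for expectation under the true system b in the experiment on j.

For a candidate $b'\in\mathcal C$, let $L_k'\phi(x)$ be the rate at which variable k flips in state x, multiplied by the resulting change in $\phi$. The *residuals* of $b'$ are the numbers
$$E_j\Big[\sum_{k\ne j}L_k'\phi\Big],$$
where $j\in V$ and $\phi$ is the indicator of an assignment to at most 2d + 1 variables. All residuals of b vanish, by stationarity. Let $\hat b\in\mathcal C$ minimize the largest absolute empirical residual.

Each residual has at most 2d + 1 nonzero terms. Each term is bounded by B and involves at most 3d + 1 variables. Apply Hoeffding's inequality and a union bound to all marginals on 3d + 1 variables. With $O_{d,B}(\zeta^{-2}\log(N/\gamma))$ samples per experiment, and with probability at least $1-\gamma$, all empirical residuals of all candidates are within $\zeta$ of their true values. The true residuals of $\hat b$ are then at most $2\zeta$ in absolute value.

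Next let $\beta_k=\min b_k$. Let $\nu$ be the equilibrium of independent chains with production rates $\beta_k$ and decay rates $\delta_k$. Under $\nu$, each value of each variable has probability at least $\rho=1/(2B^2)$. In any experiment, couple each free variable k with its independent counterpart as follows. At rate $\delta_k$ both are set to 0, at rate $\beta_k$ both are set to 1, and at rate $b_k(x)-\beta_k$ the true variable alone is set to 1. Disagreements arise at rate at most $\eta$ and end at rate at least 1/B. So, given the value of the randomized variable, any set of at most $(2d+1)^2$ free variables has a distribution within
$$\omega=(2d+1)^2\eta B$$
of its distribution under $\nu$, in total variation.

Put $g=\hat b-b$ and $\Gamma=\max_{i,x}|g_i(x)|$. Each $g_k$ depends on at most 2d variables. Let the maximum be attained by $g_i$, at the assignment y to the set S on which $g_i$ depends. Let $\psi$ be the indicator of $x_S=y$, and put
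$$h(x)=\sum_{k\in S:\,x_k=0}g_k(x)\big(\psi(x+e_k)-\psi(x)\big).$$
Then $|h|\le2d\Gamma$. Together, $x_i$, $\psi$ and h involve at most $1+2d+4d^2<N$ variables. Choose j outside these.

The residuals of $\hat b$ for $\phi=x_i\psi$, in the experiments on j and on i, give
$$\big|g_i(y)\,E_j[(1-x_i)\psi]+E_j[x_ih]\big|\le2\zeta,\qquad \big|E_i[x_ih]\big|\le2\zeta.$$
Let $\bar h$ be the mean of h under $\nu$ given $x_i=1$. The coupling gives
$$\big|E_j[x_ih]-\nu(x_i=1)\,\bar h\big|\le4d\Gamma\omega,\qquad\big|2E_i[x_ih]-\bar h\big|\le4d\Gamma\omega,$$
and also $E_j[(1-x_i)\psi]\ge\rho^{2d+1}-\omega$. Combining these inequalities,
$$\Gamma\big(\rho^{2d+1}-(8d+1)\omega\big)\le6\zeta.$$
Choose $\eta$ so that $(8d+1)\omega\le\rho^{2d+1}/2$, and take $\zeta=\varepsilon\rho^{2d+1}/12$. Then $\Gamma\le\varepsilon$. Q.E.D.

Comment: Report $k\to i$ when changing $x_k$ changes $\hat b_i$ somewhere by more than $2\varepsilon$. On the event above, this reports no false edge and finds every edge whose effect somewhere exceeds $4\varepsilon$.

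### Other Types of Experiments

A laboratory may be unable to hold a gene at a fixed level. Two other single-variable manipulations serve as well. A *knockdown* of j multiplies $b_j$ by a known factor $\alpha_j\in(0,1)$. A *replacement* of j substitutes a known constant rate $\kappa_j>0$ for $b_j$. In both, all variables continue to decay.

**Proposition 6:** *Consider systems of order 1, with m finite or infinite. If the decay constants are known, one knockdown of each variable determines every system. One replacement of each variable determines every system, including its decay constants.*

Proof: In either case, the production rate of variable i in experiment j is $A_{ji}b_i(x)$ plus a known term. Here $A_{ji}=1$ for $i\ne j$ and $A_{jj}=\alpha_j$, with $\alpha_j=0$ for a replacement. The equilibria are positive. If the decay constants are known, the balance equations at x therefore determine $\sum_iA_{ji}b_i(x)$ from the rates at lower states. The induction of Proposition 1 applies provided A is invertible.

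Suppose $Ay=0$ and put $\sigma=\sum_iy_i$. Then $y_j=\sigma/(1-\alpha_j)$, so $\sigma=\sigma\sum_j1/(1-\alpha_j)$. The last sum is at least $N\ge2$. Hence $\sigma=0$ and $y=0$.

Under the replacement of j, variable $X_j$ is a birth and death chain on its own. Its equilibrium satisfies $P(X_j=1)/P(X_j=0)=\kappa_j/\delta_j$. So the N replacements also determine the decay constants. Q.E.D.
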